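\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\half}{\tfrac12}
\newcommand{\pt}{\tilde p}
\newcommand{\JS}[1]{J^{\mathsf S*}_{#1}}
\newcommand{\JD}[1]{J^{\mathsf D*}_{#1}}

\title{A Short Proof of the Team Optimal Cost\\ of the Dynamic CHSH Game on a Bell State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baruah, Teli and Kulkarni introduced a dynamic Clauser--Horne--Shimony--Holt (CHSH) game, in which the second player observes the XOR of the first player's input and action through a binary symmetric channel. For players sharing a Bell state, they showed that the optimal cost over all measurements is the smaller of two explicit values, the classical optimum and the rank-one projective optimum. We give a short, self-contained proof of this theorem for all source and channel parameters. The second player always has a best response whose two observables either commute or are both traceless, and each alternative is settled by one chain of inequalities. We also give brief proofs, on the same state, of the optimal cost of the static game and of the noise threshold beyond which the best projective strategies of the dynamic game are not person-by-person optimal.
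\end{abstract}

\section{Introduction}

Measurements on an entangled state can produce correlations that no local model reproduces \cite{bell}. The CHSH game \cite{chsh} turns this fact into a decision problem. Two players with private observations and a common cost do better with a Bell state than without one.

Such players form a stochastic \emph{team}. Their information structure is \emph{static}, since neither can influence what the other sees. Witsenhausen \cite{wits} showed that a familiar class of strategies can lose its optimality when one player's action enters the next player's observation. Baruah, Teli and Kulkarni \cite{btk} found a quantum instance of this phenomenon. On a Bell state, rank-one projective measurements are always optimal in the static CHSH game, but in a \emph{dynamic} version they can be worse than classical play. Their main theorem \cite[Theorem 3.6]{btk} determines the optimal dynamic cost exactly.

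The only earlier proof we know is the one in \cite{btk}. It expands the cost in Bloch coordinates and moves all four measurements to extreme points. It then treats the all-projective case and four degenerate branches, the latter with nine subcases between them. The classical optimum is computed separately.

Our proof uses tools that are standard for Bell inequalities. The Cauchy--Schwarz estimate is that of Tsirelson's bound \cite{tsir}. Lawson, Linden and Popescu \cite{llp} adapted it to biased inputs and obtained the static optimum. Projections of unrestricted rank are known to suffice for binary games on a fixed state \cite[Proposition 2]{chtw}. Commuting measurements on one side give classical correlations \cite{fine}, and V\'ertesi and Bene \cite{vb} discard degenerate qubit measurements on this ground. The closest argument is that of Liang, V\'ertesi and Brunner \cite[Appendix A]{lvb}, for a different Bell functional on maximally entangled states. Once classical blocks are excluded there, the marginals are uniform and Tsirelson's bound applies. Scenarios in which one player's input depends on the other's output were related to Bell scenarios in \cite{instr}. We claim none of these ideas, and we prove every instance that our theorems need.

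\subsection{Main findings}

We prove the main theorem of \cite{btk} in full, including the classical and projective optima that appear in it (Theorem~\ref{thm:dyn}). The simplification has two sources. First, the dynamic cost reduces to two terms when it is written in the sum and difference of the second player's observables (Lemma~\ref{lem:cost}). Second, this expression can be bounded with \emph{no assumption on the first player}. It obeys the classical bound if the second player's observables commute (Lemma~\ref{lem:comm}), and the projective bound if they are traceless (Lemma~\ref{lem:trace}). On a qubit, some best response is of one of these two kinds. The argument needs no Bloch coordinates, no classification of extreme points and no subcases.

To complete the comparison of information structures, we also derive the static optimum (Theorem~\ref{thm:static}) and the threshold for person-by-person optimality (Theorem~\ref{thm:pbp}). Neither is used for the main theorem, and their proofs are in the appendix.

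\subsection{Assumptions and limitations}

We keep the model of \cite{btk}. Observations and actions are binary, the shared state is a fixed Bell state, and ``projective'' means rank-one projective. All parameters range over the closed interval $[0,1]$. The three theorems are known, and our contribution is to their proofs. Section~\ref{sec:disc} comments on other shared states.

\section{Preliminaries}

For a probability $p$ we write $\pt=1-p$. Addition modulo $2$ is denoted by $\oplus$, and $\sigma_x,\sigma_z$ are Pauli matrices.

\subsection{The CHSH Game and its Information Structures}

Player $i\in\{1,2\}$ observes a bit $y_i$ and chooses a bit $u_i$. The team pays $u_1\oplus u_2\oplus y_1y_2$. Minimizing the expected cost $J$ amounts to maximizing the \emph{bias}
\[
\beta:=1-2J=\mathbb E\big[(-1)^{u_1+u_2+y_1y_2}\big].
\]
In the \emph{static} structure $\mathsf S$, the observations are independent, with $\Pr(y_i=0)=p_i$. In the \emph{dynamic} structure $\mathsf D$, nature draws independent bits $y_1,v$ with $\Pr(y_1=0)=p_s$ and $\Pr(v=0)=p_c$. Player 1 acts first, and player 2 then observes
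\[
y_2=y_1\oplus u_1\oplus v .
\]

\subsection{Strategy Classes}

The players share $|\Psi\rangle=(|00\rangle+|11\rangle)/\sqrt2$. They measure their qubits with POVMs $\{E_{y_1},I-E_{y_1}\}$ and $\{F_{y_2},I-F_{y_2}\}$, the first outcome meaning action $0$. On Hermitian $2\times2$ matrices we use the real inner product $\ip XY:=\half\Tr(XY)$ and its norm $\|\cdot\|$. Since $\langle\Psi|X\otimes Y|\Psi\rangle=\ip{X^{\mathsf T}}{Y}$, it is convenient to put
\[
A_i:=(2E_i-I)^{\mathsf T},\qquad B_j:=2F_j-I .
\]
A \emph{quantum} strategy (class $\mathsf Q$) is thus any choice of four \emph{observables} $A_0,A_1,B_0,B_1$, by which we mean Hermitian matrices with eigenvalues in $[-1,1]$. With $a=(-1)^{u_1}$ and $b=(-1)^{u_2}$, the Born rule gives the probability of $(u_1,u_2)$, conditional on nature's draw, as
\begin{equation}\label{eq:born}
\big\langle \half(I+aA_{y_1}),\ \half(I+bB_{y_2})\big\rangle .
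\end{equation}
A strategy is \emph{classical} (class $\mathsf C$) if all four observables are multiples of $I$, so that the players randomize independently. It is \emph{projective} (class $\perp$) if all $E_i,F_j$ are rank-one projections. Equivalently, all four observables are traceless and have norm $1$.

An observable has norm at most $1$, and its diagonal entries in any orthonormal basis lie in $[-1,1]$. So if $X$ is Hermitian with eigenvalues $\lambda_1,\lambda_2$, computing the trace in an eigenbasis of $X$ gives
\begin{equation}\label{eq:sign}
\max_{B\text{ observable}}\ip XB=\half(|\lambda_1|+|\lambda_2|),\qquad\text{attained at }B=\sgn X .
\end{equation}
We set $\sgn 0=1$, so that the eigenvalues of $\sgn X$ lie in $\{-1,1\}$.

\section{Team Optimal Cost under the Two Information Structures}

\begin{definition}
For $\mathsf I\in\{\mathsf S,\mathsf D\}$ and $\mathsf A\in\{\mathsf C,\perp,\mathsf Q\}$, let $J^{\mathsf I*}_{\mathsf A}$ be the least expected cost over $\mathsf A$ under the structure $\mathsf I$. The class $\mathsf A$ is \emph{team optimal} at given parameters if $J^{\mathsf I*}_{\mathsf A}=J^{\mathsf I*}_{\mathsf Q}$.
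\end{definition}

\subsection{Expected Costs}

For the dynamic game, write
\[
p:=p_s,\qquad q:=\pt_s,\qquad \delta:=2p_c-1,\qquad S:=\half(B_0+B_1),\qquad D:=\half(B_0-B_1).
\]

\begin{lemma}\label{lem:cost}
Under the dynamic information structure, every quantum strategy has bias
\begin{equation}\label{eq:bias}
\beta=\ip US+\ip VD,\qquad\text{where}\quad U:=pA_0-q\delta I,\quad V:=qA_1+p\delta I .
\end{equation}
\end{lemma}

\begin{proof}
Fix $y_1$ and $v$. Multiplying \eqref{eq:born} by $ab(-1)^{y_1y_2}$ and summing first over $b$ gives the conditional bias
\[
\sum_{a=\pm1}\big\langle\half(I+aA_{y_1}),\ a(-1)^{y_1y_2}B_{y_2}\big\rangle .
\]
Since $B_{y_2}=S+(-1)^{y_2}D$ and $a(-1)^{y_2}=(-1)^{y_1+v}$, we have
\[
a(-1)^{y_1y_2}B_{y_2}=
\begin{cases}
aS+(-1)^vD,& y_1=0,\\
aD-(-1)^vS,& y_1=1.
\end{cases}
\]
Now sum over $a$ and average over $y_1$ and $v$. As $\mathbb E[(-1)^v]=\delta$, this yields
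\[
\beta=p\big(\ip{A_0}S+\delta\ip ID\big)+q\big(\ip{A_1}D-\delta\ip IS\big).\qedhere
\]
\end{proof}

\subsection{Classical and Projective Strategies}

Both lemmas in this subsection concern the dynamic game and allow arbitrary observables $A_0,A_1$. Put
\[
c:=\max\{p+q|\delta|,\ q+p|\delta|\},\qquad r:=\sqrt{p^2+q^2}.
\]

\begin{lemma}\label{lem:comm}
If $B_0$ and $B_1$ commute, then $\beta\le c$. A classical strategy attains $c$.
\end{lemma}

\begin{proof}
Work in a common orthonormal eigenbasis of $B_0$ and $B_1$. Then $S$ and $D$ are diagonal, and $|S_{kk}|+|D_{kk}|=\max_j|(B_j)_{kk}|\le1$. Also $|U_{kk}|\le p+q|\delta|$ and $|V_{kk}|\le q+p|\delta|$. Hence
\[
\beta=\half\sum_{k=1}^2\big(U_{kk}S_{kk}+V_{kk}D_{kk}\big)\le\half\sum_{k=1}^2c\,\big(|S_{kk}|+|D_{kk}|\big)\le c .
\]
Let $\varepsilon=\sgn\delta$, and take $A_0=B_1=-\varepsilon I$ and $A_1=\varepsilon I$. Then $B_0=-\varepsilon I$ gives $\beta=p+q|\delta|$, and $B_0=\varepsilon I$ gives $\beta=q+p|\delta|$.
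\end{proof}

\begin{lemma}\label{lem:trace}
If $B_0$ and $B_1$ are traceless, then $\beta\le r$. A projective strategy attains $r$.
\end{lemma}

\begin{proof}
The terms of \eqref{eq:bias} containing $\delta$ vanish, and $\|S\|^2+\|D\|^2=\half(\|B_0\|^2+\|B_1\|^2)\le1$. By the Cauchy--Schwarz inequality,
\[
\beta=p\ip{A_0}S+q\ip{A_1}D\le p\|S\|+q\|D\|\le r .
\]
Equality holds for $A_0=\sigma_z$, $A_1=\sigma_x$ and $B_j=(p\sigma_z+(-1)^jq\sigma_x)/r$.
\end{proof}

\subsection{Optimal Quantum Strategies}

We first record the static benchmark, due to \cite{llp} and stated in this form in \cite[Theorems 3.1 and 3.5]{btk}.

\begin{theorem}\label{thm:static}
Consider the static game on a Bell state, with $p_1,p_2\in[0,1]$. Projective strategies are team optimal, $\JS{\mathsf C}=\min\{p_1,\pt_1\}\min\{p_2,\pt_2\}$, and
\[
\JS{\mathsf Q}=
\begin{cases}
\half-\frac1{\sqrt2}\sqrt{(p_1^2+\pt_1^2)(p_2^2+\pt_2^2)},& |(2p_1-1)(2p_2-1)|\le4p_1\pt_1p_2\pt_2,\\[2pt]
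\JS{\mathsf C},& |(2p_1-1)(2p_2-1)|\ge4p_1\pt_1p_2\pt_2 .
\end{cases}
\]
\end{theorem}

Appendix~\ref{app:static} contains the proof. We now come to the main theorem \cite[Theorems 3.2 and 3.6]{btk}.

\begin{theorem}\label{thm:dyn}
Consider the dynamic game on a Bell state, with $p_s,p_c\in[0,1]$. Then
\[
\JD{\mathsf C}=\min\{p_sp_c,\ \pt_sp_c,\ p_s\pt_c,\ \pt_s\pt_c\},\qquad
\JD{\perp}=\half-\half\sqrt{p_s^2+\pt_s^2},
\]
and
\[
\JD{\mathsf Q}=\min\{\JD{\perp},\ \JD{\mathsf C}\}.
\]
In particular, projective strategies are team optimal exactly when $\JD{\perp}\le\JD{\mathsf C}$, and classical strategies exactly when $\JD{\perp}\ge\JD{\mathsf C}$.
\end{theorem}

\begin{proof}
Classical observables commute and projective ones are traceless. By Lemmas~\ref{lem:comm} and~\ref{lem:trace}, the best biases over $\mathsf C$ and $\perp$ are therefore $c$ and $r$. This gives the first two formulas, because
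\[
\half(1-c)=\min\{p,q\}\cdot\half(1-|\delta|)=\min\{p_s,\pt_s\}\min\{p_c,\pt_c\}.
\]

Now take any quantum strategy, and rewrite \eqref{eq:bias} as
\begin{equation}\label{eq:resp}
\beta=\half\ip{U+V}{B_0}+\half\ip{U-V}{B_1}.
\end{equation}
By \eqref{eq:sign}, replacing $B_0$ and $B_1$ with $\sgn(U+V)$ and $\sgn(U-V)$ does not decrease $\beta$. A Hermitian $2\times2$ matrix with eigenvalues in $\{-1,1\}$ is either $\pm I$ or traceless. So the new $B_0,B_1$ commute or are both traceless, and the two lemmas give $\beta\le\max\{c,r\}$. This bound is attained in $\mathsf C$ or in $\perp$.
\end{proof}

For example, at $p_s=\half$ we have $c=\half(1+|\delta|)$ and $r=1/\sqrt2$. Projective strategies are then strictly worse than classical ones exactly when $|2p_c-1|>\sqrt2-1$.

\section{Other Solution Concepts}

\begin{definition}
A \emph{best response} of a player is a pair of observables that minimizes the cost when the other player's pair is held fixed. A strategy is \emph{person-by-person optimal} if each player is using a best response.
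\end{definition}

A team optimal strategy has this property, so in the static game the best projective strategies always have it. In the dynamic game, the equality case of Lemma~\ref{lem:trace} gives the threshold of \cite[Theorem 4.5]{btk}.

\begin{theorem}\label{thm:pbp}
Consider the dynamic game on a Bell state, with $p_s,p_c\in[0,1]$. A projective strategy of cost $\JD{\perp}$ is person-by-person optimal if and only if
\[
(2p_c-1)^2\le p_s^2+\pt_s^2 .
\]
When this inequality fails, player 2 has no projective best response to player 1's part of that strategy.
\end{theorem}

Appendix~\ref{app:pbp} contains the proof.

\section{Discussion}\label{sec:disc}

Identity \eqref{eq:bias} shows where the projective disadvantage comes from. The channel parameter enters only through $\delta\ip I{pD-qS}$, a term that depends on the traces of player 2's observables. Projective strategies make this term zero, however good the channel is.

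The proof extends to the maximally entangled state of any finite local dimension $n$, where $\ip XY=\frac1n\Tr(XY)$. Identity \eqref{eq:bias}, the two upper bounds and the reduction to $B_0^2=B_1^2=I$ hold as before. The skew-Hermitian matrix $K=B_0B_1-B_1B_0$ then anticommutes with each $B_j$, so both $B_j$ preserve $\ker K$ and its orthogonal complement. On $\ker K$ they commute. On the complement $B_j=-KB_jK^{-1}$, so they are traceless there. The bias is the dimension-weighted average of the biases obtained by compressing all four observables to these two subspaces. Hence $\beta\le\max\{c,r\}$, and a larger maximally entangled state brings no gain. This also follows from Theorem~\ref{thm:dyn} and the reduction to qubits in \cite[Lemma 4.1]{chen}.

Some restriction on the state is necessary. After the Born rule, the proof of Lemma~\ref{lem:cost} uses only bilinearity, so it applies to any shared state. At $p_s=\half$ it identifies $4\beta$, up to relabelling, with the tilted CHSH expression: the CHSH sum plus $\alpha=2|\delta|$ times the mean of one observable. For $0\le\alpha<2$, the maximum of this expression over all states and measurements is $\sqrt{8+2\alpha^2}$ \cite{amp}. The resulting bias $\sqrt{(1+\delta^2)/2}$ exceeds both $c$ and $r$ when $0<|\delta|<1$.

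\section{Conclusion}

On a Bell state, the optimal cost of the dynamic CHSH game follows from one identity and two elementary bounds. The two values in the formula of Baruah, Teli and Kulkarni correspond to the two forms in which player 2's best response can be chosen, commuting or traceless. Player 1's measurements never have to be classified.

\begin{thebibliography}{99}

\bibitem{bell} J.~S. Bell, On the Einstein Podolsky Rosen paradox, \emph{Physics} \textbf{1}, 195--200 (1964).

\bibitem{chsh} J.~F. Clauser, M.~A. Horne, A.~Shimony and R.~A. Holt, Proposed experiment to test local hidden-variable theories, \emph{Phys. Rev. Lett.} \textbf{23}, 880--884 (1969).

\bibitem{wits} H.~S. Witsenhausen, A counterexample in stochastic optimum control, \emph{SIAM J. Control} \textbf{6}, 131--147 (1968).

\bibitem{btk} D.~Baruah, S.~Teli and A.~A. Kulkarni, Nonlocal teams and information structures, arXiv:2606.08645 (2026).

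\bibitem{tsir} B.~S. Cirel'son, Quantum generalizations of Bell's inequality, \emph{Lett. Math. Phys.} \textbf{4}, 93--100 (1980).

\bibitem{llp} T.~Lawson, N.~Linden and S.~Popescu, Biased nonlocal quantum games, arXiv:1011.6245 (2010).

\bibitem{chtw} R.~Cleve, P.~H{\o}yer, B.~Toner and J.~Watrous, Consequences and limits of nonlocal strategies, arXiv:quant-ph/0404076 (2004).

\bibitem{fine} A.~Fine, Hidden variables, joint probability, and the Bell inequalities, \emph{Phys. Rev. Lett.} \textbf{48}, 291--295 (1982).

\bibitem{vb} T.~V\'ertesi and E.~Bene, A two-qubit Bell inequality for which POVM measurements are relevant, arXiv:1007.2578 (2010).

\bibitem{lvb} Y.-C. Liang, T.~V\'ertesi and N.~Brunner, Semi-device-independent bounds on entanglement, arXiv:1012.1513 (2010).

\bibitem{instr} T.~Van Himbeeck, J.~Bohr Brask, S.~Pironio, R.~Ramanathan, A.~B. Sainz and E.~Wolfe, Quantum violations in the Instrumental scenario and their relations to the Bell scenario, arXiv:1804.04119 (2018).

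\bibitem{chen} K.-S. Chen, G.~N.~M. Tabia, C.~Jebarathinam, S.~Mal, J.-Y. Wu and Y.-C. Liang, Quantum correlations on the no-signaling boundary: self-testing and more, arXiv:2207.13850 (2022).

\bibitem{amp} A.~Ac\'in, S.~Massar and S.~Pironio, Randomness versus nonlocality and entanglement, \emph{Phys. Rev. Lett.} \textbf{108}, 100402 (2012).

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:static}}\label{app:static}

We use the estimate of \cite{llp} and carry out its optimization geometrically. By \eqref{eq:born}, the static bias is
\[
\beta=p_1\ip{A_0}{T_+}+\pt_1\ip{A_1}{T_-}\le p_1x+\pt_1y,
\]
where $T_\pm:=p_2B_0\pm\pt_2B_1$, $x:=\|T_+\|$ and $y:=\|T_-\|$. Put $d:=|2p_2-1|$ and $e:=|2p_1-1|$.

The triangle inequality gives $x,y\le1$, and the parallelogram law gives $x^2+y^2\le2(p_2^2+\pt_2^2)=1+d^2$. Moving $(x,y)$ towards $(1,1)$ does not decrease $p_1x+\pt_1y$. So $\beta$ is at most the maximum of this linear function on
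\[
\Gamma:=\{(x,y)\in[0,1]^2:\ x^2+y^2=1+d^2\},
\]
the circular arc from $(1,d)$ to $(d,1)$.

Projective strategies attain that maximum. Indeed, for $B_0=\sigma_z$ and $B_1=\sigma_z\cos\theta+\sigma_x\sin\theta$, the point $(x,y)$ traverses $\Gamma$ as $\theta$ runs from $0$ to $\pi$. The choice $A_0=T_+/x$, $A_1=T_-/y$ gives $\beta=p_1x+\pt_1y$; if a denominator is zero, use $\sigma_z$ for that observable.

For classical strategies we may take each $B_j=\pm I$, since $\beta$ is affine in each $B_j$. These choices give exactly the endpoints of $\Gamma$, and $A_0=\sgn T_+$, $A_1=\sgn T_-$ again give $\beta=p_1x+\pt_1y$. The best classical bias is thus
\[
\max\{p_1+\pt_1d,\ \pt_1+p_1d\}=1-2\min\{p_1,\pt_1\}\min\{p_2,\pt_2\}.
\]

The maximum on $\Gamma$ occurs at the point closest in angle to the ray through $(p_1,\pt_1)$. This ray meets $\Gamma$ exactly when $\min\{p_1,\pt_1\}\ge d\max\{p_1,\pt_1\}$, that is, when $1-de\ge d+e$. The maximum is then $\sqrt{(p_1^2+\pt_1^2)(1+d^2)}$. When $1-de\le d+e$, the maximum is at an endpoint and equals the classical bias. These are the two cases of the theorem, since $1-de$ and $d+e$ are nonnegative and
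\[
(1-de)^2-(d+e)^2=(1-d^2)(1-e^2)-4de=4\,(4p_1\pt_1p_2\pt_2-de).
\]
Substituting into $J=\half(1-\beta)$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:pbp}}\label{app:pbp}

Take a projective strategy with $\beta=r$. By Lemma~\ref{lem:trace}, no deviation of player 1 and no projective deviation of player 2 improves on it. It remains to decide when player 2 can improve with general observables.

We have $\|A_0\|=\|A_1\|=1$, $\|S\|^2+\|D\|^2=1$ and $\beta=p\ip{A_0}S+q\ip{A_1}D$. Therefore
\[
\|pA_0-rS\|^2+\|qA_1-rD\|^2=2r^2-2r\beta=0 .
\]
Thus $pA_0=rS$ and $qA_1=rD$, and the coefficients in \eqref{eq:resp} are
\[
U+V=rB_0+(p-q)\delta I,\qquad U-V=rB_1-\delta I .
\]
For real $t$, the matrix $rB_j+tI$ has eigenvalues $t\pm r$. By \eqref{eq:sign}, its largest inner product with an observable is $\max\{r,|t|\}$, while its inner product with $B_j$ is $r$. Since $|p-q|\le1$, player 2 can improve if and only if $|\delta|>r$. \qed

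\end{document}
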